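\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\de}{\mathrm e}
\newcommand{\dD}{\mathrm D}
\newcommand{\dB}{\mathrm B}
\newcommand{\dC}{\mathrm C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
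\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[A square root condition on half-spaces]{A square root condition for boundary regularity of HJB equations on half-spaces of Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask on which half-spaces $\{\langle x,\bar y\rangle>0\}$ of a Hilbert space the Ornstein--Uhlenbeck semigroup with Dirichlet condition regularizes up to the boundary. We assume that the drift $A$ satisfies $\|\de^{tA}\|\le\de^{\omega t}$, that the noise acts in the direction $\bar y$, and that the usual smoothing estimate holds on the whole space. If $\de^{tA}$ is analytic, then bounded measurable functions become $\dC^1$ up to the boundary if and only if $\bar y\in D((\omega-A^*)^{1/2})$. Otherwise the survival probability is not Lipschitz near any boundary point. Sufficiency does not need analyticity, and the gradient estimate is uniform in space exactly when $\bar y$ is an eigenvector of $A^*$. When the smoothing rate is integrable, the square root condition also gives $\dC^1$ regularity up to the boundary for semilinear Hamilton--Jacobi--Bellman (HJB) equations with Lipschitz Hamiltonian and bounded data. We close with an example from spatial economic growth.
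\end{abstract}

\maketitle

\noindent\emph{AMS 2020:} 35R15, 35B65, 47D07, 49L12, 60H15.

\tableofcontents

\section{Introduction}

In an exit time control problem the HJB equation is posed in a domain with a Dirichlet condition, and the candidate feedback is a function of the gradient of the solution. One therefore wants to control this gradient up to the boundary. In finite dimension, for a nondegenerate equation, a smooth boundary guarantees this locally. In a Hilbert space even a flat boundary does not.

Calvia, Cappa, Gozzi and Priola \cite{CCGP} developed the theory of mild solutions of HJB equations on a half-space $H_+=\{\langle x,\bar y\rangle>0\}$. It rests on the bound
\begin{equation}\label{eq:global}
\sup_{H_+}|\dD P_tf|\le Ct^{-\delta}\sup_{H_+}|f|,\qquad t\in(0,T],
\end{equation}
where $P_t$ is the semigroup of the process $\dd X=AX\,\dd t+Q^{1/2}\dd W$ killed on $\partial H_+$. They obtain \eqref{eq:global} by odd reflection. For this, $\bar y$ is taken to be a common eigenvector of $A$, $A^*$ and $Q$, and $Q$ commutes with $\de^{tA}$. In their economic example the constraint thus concerns the average of capital against one particular eigenfunction. Total capital is in general not covered, nor is the capital of a region.

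In this paper we let $\bar y$ be arbitrary and ask \emph{for which normal vectors regularity up to the boundary holds}.

\subsection{Methodology and main results}

Gradient estimates up to the boundary in special half-spaces go back to Priola \cite{P01,P02}. Interior regularity in general open sets is due to Da Prato, Goldys and Zabczyk \cite{DGZ} and to Talarczyk \cite{Tal}. It is also shown in \cite{DGZ} that certain hyperplanes contain dense sets of irregular points. Da Prato and Lunardi \cite{DL10,DL13} avoid this difficulty by working in Gaussian Sobolev spaces. In finite dimension, sufficient conditions for global estimates with unbounded drift are given in \cite{FMP}, and Wang \cite{Wang} shows that such estimates can fail in a half-plane. We know of no earlier characterization of the admissible half-spaces.

We assume that $\|\de^{tA}\|\le\de^{\omega t}$, that $Q\bar y\neq0$, a standard trace condition, and the smoothing estimate with rate $t^{-\delta}$ on the whole space (Hypotheses \ref{hyp:1} and \ref{hyp:2}). The first of these assumptions is not made in \cite{CCGP}. On the other hand, our $Q$ need not be of trace class and need not commute with $\de^{tA}$. The relevant condition is
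\begin{equation}\label{eq:root}
\bar y\in D\big((\omega-A^*)^{1/2}\big).
\end{equation}
It involves neither $Q$ nor $\delta$. We prove the following.
\begin{itemize}
\item Under \eqref{eq:root}, $P_t$ maps bounded measurable functions to functions that are $\dC^1$ up to the boundary, and $|\dD P_tf(x)|\le C_\eta t^{-\delta}\de^{\eta|x|}\sup|f|$ for every $\eta>0$ (Theorem~\ref{th:C1}).
\item If $\de^{tA}$ is analytic and \eqref{eq:root} fails, then $P_t1$ is not Lipschitz near any boundary point (Theorem~\ref{th:iff}).
\item The uniform bound \eqref{eq:global} holds if and only if $\bar y$ is an eigenvector of $A^*$ (Theorem~\ref{th:eigen}).
\item Under \eqref{eq:root} and for $\delta<1$, semilinear HJB equations with Lipschitz Hamiltonian and bounded measurable data have a unique mild solution. It is $\dC^1$ up to the boundary and obeys the same kind of gradient bound (Theorem~\ref{th:HJB}).
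\end{itemize}

The exponent $1/2$ has a simple origin. For small times, survival resembles the event that a Brownian motion stays above the curve $-\langle\de^{sA}x,\bar y\rangle$. In problems of this kind the displacement of the curve is tested against $s^{-3/2}\dd s$; see Uchiyama \cite{Uch} and Novikov \cite{Nov} for the large time version. Integrating the increments of a semigroup against the same measure gives the square root of its generator.

Two obstacles separate this observation from a proof. The normal component of $X$ is in general not Markov, and the curves may oscillate. We deal with the first by a maximal inequality for stopped Volterra integrals, and with the second by a unitary dilation. For necessity we construct initial data whose curves are displaced in one direction only.

We borrow several ideas. Optional stopping for moving boundaries is Novikov's method \cite{Nov}. The lower bound through Jensen's inequality and a Bessel process follows Aurzada and Kramm \cite{AK}. Deducing gradient bounds from boundary decay by coupling is in the spirit of \cite{Wang}, and we use a coupling by change of measure as in \cite{ATW}.

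\subsection{Plan of the paper}
\begin{itemize}
\item Section \ref{sec:prel} gives the setting and two estimates on the normal component of $X$.
\item Section \ref{sec:reg} proves that \eqref{eq:root} is sufficient.
\item Section \ref{sec:char} proves that it is necessary and characterizes \eqref{eq:global}.
\item Section \ref{sec:HJB} treats HJB equations and the example.
\end{itemize}

\section{Preliminaries}\label{sec:prel}

\subsection{Notation and basic spaces}

Let $H$ be a real separable Hilbert space. Fix $T>0$ and $\bar y\in H\setminus\{0\}$, and set
\[
\ell(x)=\langle x,\bar y\rangle,\qquad H_+=\{\ell>0\},\qquad O_n=\{x:\ |x|<n,\ \ell(x)>1/n\}.
\]
Functions on $H_+$ are extended by zero to $H$. For $k\ge0$, $\dB_k(H_+)$ is the space of measurable functions with
\[
\|f\|_k=\sup_{x\in H_+}\de^{-k|x|}|f(x)|<\infty .
\]
For $k=0$ we write $\dB_b(H_+)$. The space $\dC^1_0(\overline{H_+})$ consists of the continuous functions on $\overline{H_+}$ that vanish on $\partial H_+$ and have a Fr\'echet gradient in $H_+$ which extends continuously to $\overline{H_+}$. No boundedness is required. The constants $C,c>0$ may change from line to line.

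\subsection{The linear problem on the half-space}

The next hypothesis is in force throughout.

\begin{hypothesis}\label{hyp:1}\mbox{}
\begin{enumerate}[(i)]
\item $A$ generates a $C_0$-semigroup with $\|\de^{tA}\|\le\de^{\omega t}$ for some $\omega\ge0$.
\item $Q$ is bounded, self-adjoint and nonnegative, and $\int_0^Ts^{-\gamma}\Tr[\de^{sA}Q\de^{sA^*}]\,\dd s<\infty$ for some $\gamma\in(0,1)$.
\item $Q\bar y\ne0$. We normalize $\bar y$ so that $|Q^{1/2}\bar y|=1$.
\end{enumerate}
\end{hypothesis}

We put $\Lambda=\omega-A$ and $S(t)=\de^{-\omega t}\de^{tA}$, and we fix $\nu\in D(A)$ with $\ell(\nu)=1$. The projection $x\mapsto x-\ell(x)\nu$ shows that $D(A)\cap\partial H_+$ is dense in $\partial H_+$.

Let $W$ be a cylindrical Wiener process on $H$ and let
\[
X(t;x)=\de^{tA}x+W_A(t),\qquad W_A(t)=\int_0^t\de^{(t-s)A}Q^{1/2}\,\dd W(s).
\]
This is a continuous strong Markov process. By Fernique's theorem, $W^\star=\sup_{t\le T}|W_A(t)|$ has all exponential moments (see \cite{DZ14}). With $\tau_x=\inf\{t\ge0:\ell(X(t;x))\le0\}$ we define
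\[
T_tf(x)=\E f(X(t;x)),\qquad P_tf(x)=\E[f(X(t;x));\,\tau_x>t].
\]
Thus $P_tf$ is the generalized solution of $v_t=\frac12\Tr[Q\dD^2v]+\langle x,A^*\dD v\rangle$ in $H_+$ with $v(0)=f$ and $v=0$ on $\partial H_+$.

Let $Q_t=\int_0^t\de^{sA}Q\de^{sA^*}\dd s$. The second hypothesis will be invoked explicitly.

\begin{hypothesis}\label{hyp:2}
For $t\in(0,T]$ we have $\im\de^{tA}\subset\im Q_t^{1/2}$, and $\Gamma_t=Q_t^{-1/2}\de^{tA}$ satisfies $\|\Gamma_t\|\le Ct^{-\delta}$. Without loss of generality, $\delta\ge1/2$.
\end{hypothesis}

We use two standard consequences (see \cite[Appendix B]{DZ14} and \cite[Chapter 6]{DZ02}). First, the system $\xi'=A\xi+Q^{1/2}u$ can be steered from $h$ to $0$ in time $t$ by a control with $\|u\|_{L^2}=|\Gamma_th|$. Second, let $g$ be measurable with at most exponential growth. Then $T_tg$ is smooth, and the Cameron--Martin formula and the Cauchy--Schwarz inequality give
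\begin{equation}\label{eq:CM}
\|\dD^2T_tg(x)\|\le Ct^{-2\delta}\big(T_tg^2(x)\big)^{1/2},\qquad
T_t|g|(x)\le\de^{|\Gamma_tx|^2/2}\big(T_tg^2(0)\big)^{1/2}.
\end{equation}

\subsection{Two estimates on the normal component}

Put $\kappa(s)=Q^{1/2}\de^{sA^*}\bar y$, so that $|\kappa(0)|=1$. Then
\begin{equation}\label{eq:normal}
\ell(X(t;x))=\ell(\de^{tA}x)+Z(t),\qquad Z(t)=\int_0^t\langle\kappa(t-s),\dd W(s)\rangle=B(t)+R(t),
\end{equation}
where $B=\langle\kappa(0),W\rangle$ is a standard Brownian motion and $R=Z-B$.

For the deterministic term we use Sz.-Nagy's dilation theorem \cite[Chapter I]{SzN}. There are a Hilbert space containing the complexification of $H$, with orthogonal projection $\Pi$ onto the latter, and a spectral measure $\mathsf E$ on $\R$, such that for $x\in H$ and $t\ge0$
\[
S(t)x=\Pi\int_\R\de^{it\xi}\,\mathsf E(\dd\xi)x,\qquad S(t)^*x=\Pi\int_\R\de^{-it\xi}\,\mathsf E(\dd\xi)x .
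\]
We write $\mu_{x,z}=\langle\mathsf E(\cdot)x,z\rangle$ and $\mu_z=\mu_{z,z}$. Recall that $\int\varphi\,\dd|\mu_{x,z}|\le|x|(\int\varphi^2\dd\mu_z)^{1/2}$ for $\varphi\ge0$.

\begin{lemma}\label{lem:dini}
Assume \eqref{eq:root}. There is a nondecreasing function $e$ on $(0,T]$, with $e(0+)=0$, for which the following holds. For each $x\in H$ there is a concave, nondecreasing, absolutely continuous function $\varpi_x$ on $[0,T]$ with $\varpi_x(0)=0$, $\varpi_x(t)\ge t|x|$ and
\[
|\ell(\de^{tA}x)-\ell(x)|\le\varpi_x(t),\qquad\int_0^ts^{-1/2}\varpi_x'(s)\,\dd s\le e(t)|x| .
\]
In particular, $|\de^{tA^*}\bar y-\bar y|\le C\sqrt t$ on $[0,T]$.
\end{lemma}

\begin{proof}
Write $\bar y=(I+\Lambda^*)^{-1/2}z$. Since $(I+\Lambda)^{-1/2}=\pi^{-1/2}\int_0^\infty s^{-1/2}\de^{-s}S(s)\,\dd s$, we have
\[
\ell(S(t)x)=\int\de^{it\xi}(1-i\xi)^{-1/2}\mu_{x,z}(\dd\xi).
\]
So the first inequality holds, for a suitable $C\ge1$, with
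\[
\varpi_x(t)=Ct|x|+\int\min(t|\xi|,2)\,(1+\xi^2)^{-1/4}\,|\mu_{x,z}|(\dd\xi).
\]
By Tonelli's theorem,
\[
\int_0^ts^{-1/2}\varpi_x'(s)\,\dd s\le2C\sqrt t\,|x|+2\int\min(t|\xi|,2)^{1/2}\,|\mu_{x,z}|(\dd\xi).
\]
We may thus take $e(t)=2C\sqrt t+2(\int\min(t|\xi|,2)\,\mu_z(\dd\xi))^{1/2}$. The last claim follows from $\varpi_x(t)\le\sqrt t\,e(t)|x|$.
\end{proof}

\begin{lemma}\label{lem:R}
Suppose that, for some $\theta\in(0,1/2]$,
\begin{equation}\label{eq:holder}
|\de^{tA^*}\bar y-\bar y|\le Ct^\theta,\qquad t\in[0,T].
\end{equation}
Then for all $q>1/\theta$, all $t\le T$ and all stopping times $\tau$,
\[
\Big\|\sup_{s\le t\wedge\tau}|R(s)|\Big\|_{L^q}\le C_q\,t^\theta\,\big\|\sqrt{t\wedge\tau}\big\|_{L^q}.
\]
\end{lemma}

\begin{proof}
Let $\hat\kappa(s)=\kappa(s)-\kappa(0)$ for $s\ge0$ and $\hat\kappa(s)=0$ for $s<0$. By \eqref{eq:holder}, $\hat\kappa$ is $\theta$-H\"older on $(-\infty,T]$. For $s\le t$ set $R^\tau(s)=\int_0^{t\wedge\tau}\langle\hat\kappa(s-r),\dd W(r)\rangle$. Then $R^\tau(0)=0$, and the Burkholder--Davis--Gundy inequality gives
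\[
\|R^\tau(s)-R^\tau(s')\|_{L^q}\le C_q|s-s'|^\theta\big\|\sqrt{t\wedge\tau}\big\|_{L^q}.
\]
By Kolmogorov's criterion, $R^\tau$ has a continuous version whose supremum over $[0,t]$ satisfies the required bound. For each $s$ we have $R^\tau(s)=R(s)$ a.s.\ on $\{s\le\tau\}$. By continuity, the two processes agree on $[0,t\wedge\tau]$.
\end{proof}

\section{Regularization up to the boundary}\label{sec:reg}

In this section we show that \eqref{eq:root} is sufficient. The main step is linear decay at the boundary. We keep track of exponential weights because they are needed in Section \ref{sec:HJB}.

\begin{proposition}\label{prop:decay}
Assume \eqref{eq:root}, and let $k\ge0$ and $\eta>0$. There is $C$ such that for all $f\in\dB_k(H_+)$, $t\in(0,T]$ and $x\in H_+$,
\begin{equation}\label{eq:decay}
|P_tf(x)|\le C\,\frac{\ell(x)}{\sqrt t}\,\de^{(k\de^{\omega t}+\eta)|x|}\,\|f\|_k .
\end{equation}
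\end{proposition}

\begin{proof}
Write $\tau=\tau_x$, $p(t)=\PP(\tau>t)$ and $\Phi(t)=\sup_{s\le t}\sqrt s\,p(s)$.

\emph{Step 1: a weak type inequality.} We recall the proof of a classical inequality of Burkholder type. Let $\sigma=t\wedge\tau$, and let $\zeta$ be the first time that $|B|=\sqrt t$. Doob's inequality gives $\sqrt t\,\PP(\zeta<\sigma)\le\E|B(\sigma)|$. Moreover,
\[
t\,\PP(\sigma\wedge\zeta=t)\le\E[\sigma\wedge\zeta]=\E B(\sigma\wedge\zeta)^2\le\sqrt t\,\E|B(\sigma)| .
\]
Since $\E B(\sigma)=0$, we get $\sqrt t\,p(t)\le2\E|B(\sigma)|=4\E B(\sigma)^-$. Now $\ell(X(\sigma;x))\ge0$, so \eqref{eq:normal} yields $B(\sigma)^-\le\ell(x)+\varpi_x(\sigma)+|R(\sigma)|$. Hence
\begin{equation}\label{eq:wald}
\sqrt t\,p(t)\le4\ell(x)+4\int_0^t\varpi_x'(s)p(s)\,\dd s+4\E|R(\sigma)| .
\end{equation}

\emph{Step 2: the case $f=1$.} Let $t_j=2^{-j}t$. We have
\[
\E(t_j\wedge\tau)^2=\int_0^{t_j}2s\,p(s)\,\dd s\le Ct_j^{3/2}\Phi(t),\qquad p(t_{j+1})\le Ct_j^{-1/2}\Phi(t).
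\]
Decompose according to the events $\{t_{j+1}<\sigma\le t_j\}$. H\"older's inequality and Lemma~\ref{lem:R}, with $\theta=1/2$ and $q=4$, give
\[
\E|R(\sigma)|\le C\sum_{j\ge0}t_j^{1/2}\big(t_j^{3/2}\Phi(t)\big)^{1/4}\big(t_j^{-1/2}\Phi(t)\big)^{3/4}\le C\sqrt t\,\Phi(t).
\]
For $t\le t_*$, with $t_*>0$ independent of $x$, this term can be absorbed in \eqref{eq:wald}:
\[
\Phi(t)\le8\ell(x)+8\int_0^ts^{-1/2}\varpi_x'(s)\Phi(s)\,\dd s .
\]
By Gronwall's lemma and Lemma \ref{lem:dini}, $\Phi(t)\le8\ell(x)\de^{8e(t)|x|}$ for $t\le t_*$. Decrease $t_*$ so that $8e(t_*)\le\eta$. Since $p$ is nonincreasing, we obtain
\begin{equation}\label{eq:surv}
p(t)\le Ct^{-1/2}\ell(x)\,\de^{\eta|x|},\qquad t\in(0,T].
\end{equation}

\emph{Step 3: the weight.} Fix $t$, and for $s\le t$ put
\[
M(s)=\int_0^{s\wedge\tau}\de^{(t-r)A}Q^{1/2}\dd W(r),\qquad a(s)=\|\de^{(t-s)A}Q^{1/2}\|_{\mathrm{HS}}^2 .
\]
The function $\chi(z)=\cosh(k|z|)$ is smooth, $\chi\ge1$, and $\dD^2\chi\le k^2\chi I$. By It\^o's formula, $\psi(s)=\E\chi(M(s))-1$ satisfies
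\[
\psi(s)\le\frac{k^2}2\int_0^sa(r)\,\E[\chi(M(r));\tau>r]\,\dd r\le\frac{k^2}2\int_0^sa(r)\big(\psi(r)+p(r)\big)\dd r .
\]
Since $\int_0^ta\le\Tr Q_T$, Gronwall's lemma gives $\psi(t)\le C\int_0^ta\,p$.

For $r\le r'$ we have $a(r)\le\de^{2\omega T}a(r')$. Averaging over $r'\in[t/2,t]$ shows that $a\le C/t$ on $[0,t/2]$, and therefore $\int_0^ta(r)r^{-1/2}\dd r\le Ct^{-1/2}$. So $\psi(t)$ also obeys the bound in \eqref{eq:surv}. Finally, $M(t)=W_A(t)$ on $\{\tau>t\}$, whence
\[
|P_tf(x)|\le2\|f\|_k\,\de^{k\de^{\omega t}|x|}\big(\psi(t)+p(t)\big).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lip}
Assume Hypothesis \ref{hyp:2}, and suppose that \eqref{eq:decay} holds for some $k\ge0$ and $\eta\ge0$. Then for all $f\in\dB_k(H_+)$, $t\in(0,T]$ and $x\in H_+$,
\[
\limsup_{h\to0}\frac{|P_tf(x+h)-P_tf(x)|}{|h|}\le Ct^{-\delta}\,\de^{(k+\eta)\de^{\omega t}|x|}\,\|f\|_k .
\]
\end{proposition}

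\begin{proof}
We may suppose that $f\ge0$, $\|f\|_k\le1$ and $x+h\in H_+$. Let $u$ steer $h$ to $0$ in time $t/2$, with $\|u\|_{L^2}\le Ct^{-\delta}|h|$. Extend $u$ by zero and let $\xi$ be the corresponding trajectory. Then $\xi=0$ on $[t/2,t]$ and $\sup|\xi|\le Ct^{1/2-\delta}|h|$.

Write $X=X(\cdot;x)$. The process $X+\xi$ starts at $x+h$ and is driven by $W+\int_0^\cdot u$. Let $\tau'$ be its exit time from $H_+$. By Girsanov's theorem,
\[
P_tf(x+h)=\E[\mathcal Ef(X(t));\tau'>t],\qquad\mathcal E=\exp\Big(-\int_0^t\langle u,\dd W\rangle-\tfrac12\|u\|_{L^2}^2\Big).
\]
Consequently,
\[
P_tf(x)-P_tf(x+h)\le\E\big[|1-\mathcal E|f(X(t))\big]+\E[f(X(t));\,\tau'\le t<\tau_x].
\]
For small $h$ we have $\|1-\mathcal E\|_{L^2}\le2\|u\|_{L^2}$. So the first term is at most $Ct^{-\delta}|h|\de^{k\de^{\omega t}|x|}$.

The two processes coincide after time $t/2$. On the event in the second term we therefore have $\tau'\le t/2$ and $0<\ell(X(\tau'))=-\ell(\xi(\tau'))$. By the strong Markov property and \eqref{eq:decay}, that term is at most
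\[
\E\big[P_{t-\tau'}f(X(\tau'));\,\tau'\le t/2\big]\le Ct^{-\delta}|h|\;\E\Big[\de^{(k+\eta)\de^{\omega(t-\tau')}|X(\tau')|};\,\tau'\le t/2\Big].
\]
It remains to use $|X(\tau')|\le\de^{\omega\tau'}|x|+W^\star$, and then to exchange the roles of $x$ and $x+h$.
\end{proof}

Interior differentiability is known \cite{DGZ,Tal}. We prove the uniform version that we need.

\begin{lemma}\label{lem:interior}
Assume Hypothesis \ref{hyp:2} and \eqref{eq:root}, and fix $k\ge0$ and $t_0>0$. The functions $P_tf$, with $t\in[t_0,T]$ and $\|f\|_k\le1$, are $\dC^1$ in $H_+$. Their gradients are uniformly equicontinuous on each $O_n$.
\end{lemma}

\begin{proof}
For small $s$ we have $\ell(\de^{rA}x)\ge1/(4n)$ whenever $r\le s$ and $x\in O_{2n}$. By Lemma \ref{lem:R} and Doob's inequality, $\PP(\tau_x\le s)\le C_qs^{q/2}$ on $O_{2n}$ for every $q>2$.

Let $g_s=T_sP_{t-s}f$. Then $g_s(x)-P_tf(x)=\E[P_{t-s}f(X(s;x));\tau_x\le s]$. Using also \eqref{eq:CM}, we find that on $O_{2n}$
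\[
|g_s-P_tf|\le Cs^{4\delta},\qquad\|\dD^2g_s\|\le Cs^{-2\delta}.
\]
Taylor's formula with increments of length $s^{3\delta}$ gives $|\dD g_s-\dD g_{s/2}|\le Cs^\delta$ on $O_n$. Hence $\dD g_{2^{-j}}$ converges uniformly on $O_n$, and uniformly in $t$ and $f$. The limit is $\dD P_tf$. Each $\dD g_{2^{-j}}$ has a Lipschitz constant on $O_n$ independent of $t$ and $f$, and the claim follows.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{th:C1}
Assume Hypotheses \ref{hyp:1} and \ref{hyp:2} and condition \eqref{eq:root}. Let $k\ge0$ and $\eta>0$. For all $f\in\dB_k(H_+)$ and $t\in(0,T]$ we have $P_tf\in\dC_0^1(\overline{H_+})$ and
\begin{equation}\label{eq:grad}
|\dD P_tf(x)|\le C_{k,\eta}\,t^{-\delta}\,\de^{(k\de^{\omega t}+\eta)|x|}\,\|f\|_k,\qquad x\in\overline{H_+}.
\end{equation}
\end{theorem}

\begin{proof}
By the three preceding results, $P_tf$ is $\dC^1$ in $H_+$, satisfies \eqref{eq:grad} there, and tends to zero at the boundary. We must show that its gradient has a limit at each $x_0\in\partial H_+$.

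Put $v(s,x)=P_sf(x)$, and let the constants depend on $t$ and $f$. For $s\in[t/4,t]$ and $x,x'\in H$ we already know that
\begin{equation}\label{eq:known}
|v(s,x)|\le C\de^{C|x|}\ell(x)^+,\qquad|v(s,x)-v(s,x')|\le C\de^{C(|x|+|x'|)}|x-x'| .
\end{equation}
The strong Markov property gives $v(t,x)=\E\,v(t-\sigma,X(\sigma;x))$ for every stopping time $\sigma\le\tau_x\wedge(t/2)$.

\emph{Step 1: tangential increments.} Let $x\in H_+$, $\ell(h)=0$ and $\sigma=\tau_x\wedge\tau_{x+h}\wedge(t/2)$. If $\sigma<t/2$, one of the points $X(\sigma;x)$, $X(\sigma;x+h)$ lies on the boundary, and at the other one $\ell\le\varpi_h(\sigma)$. If $\sigma=t/2$, their distance is at most $C|h|\le C\varpi_h(\sigma)$. By \eqref{eq:known} and the Markov property at time $s$,
\begin{align*}
|v(t,x+h)-v(t,x)|&\le C\de^{C|h|}\int_0^{t/2}\varpi_h'(s)\,\E\big[\de^{C|X(\sigma;x)|};\sigma>s\big]\dd s\\
&\le C\de^{C|h|}\int_0^{t/2}\varpi_h'(s)\,P_s\big(\de^{C|\cdot|}\big)(x)\,\dd s .
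\end{align*}
Proposition \ref{prop:decay} and Lemma \ref{lem:dini} now yield
\begin{equation}\label{eq:tang}
|v(t,x+h)-v(t,x)|\le C\de^{C(|x|+|h|)}\,\ell(x)\,|h| .
\end{equation}

\emph{Step 2: time increments.} For $s\le t/4$ let $g_s=v(t/2-s,\cdot)-v(t/2,\cdot)$. We have $v(t/2,z)=\E\,v(t/2-s,X(s\wedge\tau_z;z))$, so \eqref{eq:known} shows that $g_s\to0$ pointwise as $s\to0$. Also $|g_s|\le C\de^{C|\cdot|}$.

By \eqref{eq:CM}, $T_{t/4}|g_s|\to0$ uniformly on bounded sets. Hence $\|T_{t/4}|g_s|\|_K\to0$ for $K$ large enough. Since $v(t-s,\cdot)-v(t,\cdot)=P_{t/2}g_s$ and $|P_{t/2}g_s|\le P_{t/4}T_{t/4}|g_s|$, Proposition \ref{prop:decay} gives
\begin{equation}\label{eq:time}
|v(t-s,x)-v(t,x)|\le\beta(s)\,\de^{C|x|}\ell(x),\qquad x\in H_+,
\end{equation}
with $\beta$ bounded and nondecreasing, and $\beta(0+)=0$.

\emph{Step 3: the normal derivative.} Choose $r\in(0,t/4]$ such that $\ell(\de^{sA}\nu)>0$ on $[0,r]$. Let $x\in H_+$ with $|x-x_0|\le1$, and let $\eps\in(0,1)$. Put $\sigma=\tau_x\wedge r$ and $Y=X(\sigma;x)$. Then $\sigma\le\tau_{x+\eps\nu}$, so
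\[
v(t,x+\eps\nu)-v(t,x)=\E\big[v(t-\sigma,Y+\eps\de^{\sigma A}\nu)-v(t-\sigma,Y)\big].
\]
On $\{\tau_x\le r\}$ we have $Y\in\partial H_+$ and the last term vanishes. On this event we replace $\de^{\sigma A}\nu$ by $\nu$ using \eqref{eq:known}, then $t-\sigma$ by $t$ using \eqref{eq:time}, and then $Y$ by $x_0$ using \eqref{eq:tang}. On the complement we use only \eqref{eq:known}. This gives
\begin{multline*}
\Big|\frac{v(t,x+\eps\nu)-v(t,x)}\eps-\frac{v(t,x_0+\eps\nu)}\eps\Big|\\
\le C\,\E\Big[\de^{CW^\star}\big(|\de^{\sigma A}\nu-\nu|+\beta(\sigma)+|Y-x_0|+\ind_{\{\tau_x>r\}}\big)\Big].
\end{multline*}
The right side does not depend on $\eps$. It tends to zero as $x\to x_0$, because $\tau_x\to0$ in probability by \eqref{eq:surv}.

Let $\eps\to0$ along a sequence on which the bounded quantity $v(t,x_0+\eps\nu)/\eps$ converges, say to $a$. We conclude that $\langle\dD v(t,x),\nu\rangle\to a$ as $x\to x_0$. By \eqref{eq:tang}, $|\langle\dD v(t,x),h\rangle|\le C\ell(x)|h|$ whenever $\ell(h)=0$. Hence $\dD v(t,x)\to a\bar y$ in norm.
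\end{proof}

\section{Characterization of the admissible half-spaces}\label{sec:char}

The converse statements require lower bounds on survival probabilities. For $m\in\dC([0,T])$ we set
\[
\cP(m)=\PP\big(m(s)+Z(s)>0\text{ for all }s\in[0,T]\big).
\]
This is nondecreasing in $m$. In the argument of $\cP$ the letter $s$ denotes the time variable.

Adding the drift $a(s)\kappa(0)$ to $W$ adds to $Z$ the convolution $\kappa_0*a$, where $\kappa_0(s)=\langle\kappa(s),\kappa(0)\rangle$. The first lemma says that $Z$ can be lifted in this way at the same cost, up to a constant, as a Brownian motion.

\begin{lemma}\label{lem:lift}
There is a bounded function $a_0\ge0$ with the following property. If $h\in H^1(0,T)$ is nondecreasing and $h(0)=0$, then $a[h]=2h'+h(T)a_0$ satisfies $\kappa_0*a[h]\ge h$ on $[0,T]$.
\end{lemma}

\begin{proof}
Choose $s_1\in(0,T]$ with $\kappa_0\ge1/2$ on $[0,s_1]$. For large $\lambda$ we have $\int_0^t\kappa_0(s)\de^{-\lambda s}\dd s\ge1/(4\lambda)$ for all $t\in[s_1,T]$. So a large multiple $a_0$ of $\de^{\lambda s}$ satisfies $\kappa_0*a_0\ge1+2\sup|\kappa_0|$ on $[s_1,T]$. This proves the claim on $[s_1,T]$. On $[0,s_1]$ we have $\kappa_0*(2h')\ge h$ and $\kappa_0*a_0\ge0$.
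\end{proof}

Next we describe the initial data to be used. For $z\in H$ put $m_z(s)=\ell(S(s)z)-\ell(z)$.

\begin{lemma}\label{lem:data}
Let $x_0\in D(A)\cap\partial H_+$.
\begin{enumerate}[(i)]
\item For every $t\in(0,T]$, $P_t1(x_0+\eps\nu)\to0$ as $\eps\downarrow0$.
\item There is $K>0$ such that for $|z|\le1$ and $\eps\in(0,1]$,
\[
P_T1\big(x_0+z-\ell(z)\nu+\eps\nu\big)\ge\cP(\eps+m_z-Ks).
\]
\item Let $\Psi$ be a bounded operator commuting with all $S(s)$. If $v=\Psi^*\bar y$ and $z=-\Psi v$, then $\ell(z)=-|v|^2$ and
\begin{equation}\label{eq:positive}
m_z(s)=|v|^2-\langle S(s)v,v\rangle=\int(1-\cos s\xi)\,\mu_v(\dd\xi)\ge0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\ell(\de^{sA}x_0)$ and $\ell(\de^{sA}\nu)-1$ are $O(s)$. So is $\ell(\de^{sA}z)-\ell(S(s)z)$, uniformly for $|z|\le1$. This proves (ii).

It also bounds the upper limit in (i) by $\PP(Z(s)\ge-Ks\text{ for all }s\le t)$, for some $K$. As $s\to0$, $Z(s)/\sqrt s$ converges in law to a standard Gaussian variable. So the event that $Z(1/n)<-K/n$ infinitely often has probability at least $1/2$. By Blumenthal's law it has probability one, and (i) follows.

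For (iii), note that $\ell(S(s)z)=-\langle S(s)v,\Psi^*\bar y\rangle$.
\end{proof}

Put $r_j=2^{-j}T$, and let $\Delta(s)=\operatorname{dist}(s,\R\setminus[1,2])$. The next result shows that the gains produced by bumps at different scales multiply.

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:holder}. Let $h\in H^1(0,T)$ be nondecreasing, with $h(0)=0$ and $\int_0^Ts^{-1/2}h'(s)\,\dd s<\infty$. There is $c>0$ such that, for every finite sum
\[
g(s)=\sum_{j\ge1}b_j\sqrt{r_j}\,\Delta(s/r_j),\qquad b_j\ge0,\quad\sum_jb_j^2\le1,
\]
we have
\[
\liminf_{\eps\downarrow0}\ \eps^{-1}\cP(\eps+g-h)\ge c\exp\Big(c\sum_jb_j\Big).
\]
\end{proposition}

\begin{proof}
Note that $\|g'\|_{L^2}^2=\sum b_j^2\le1$. Let $a\in L^2(0,T)$ be a function to be chosen. Put $\varphi=g'-a$ and $\rho(t)=\eps+B(t)+\int_0^t\varphi$, and define
\[
\frac{\dd\tilde\PP}{\dd\PP}=\frac{\rho(T)}\eps\,\ind_{\{\min_{[0,T]}\rho>0\}}\exp\Big(-\int_0^T\varphi\,\dd\rho+\frac12\|\varphi\|_{L^2}^2\Big).
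\]
This is a Cameron--Martin shift followed by Doob's transform. Under $\tilde\PP$, the process $\rho$ is a three-dimensional Bessel process started at $\eps$, and $\tilde W=W+\kappa(0)\int_0^\cdot(\varphi-1/\rho)$ is a cylindrical Wiener process. In particular $\tilde\E[1/\rho(s)]\le s^{-1/2}$.

Let $\tilde R$ be built from $\tilde W$ as $R$ is from $W$. Substituting in \eqref{eq:normal} gives
\begin{equation}\label{eq:bessel}
\eps+g+Z=\rho+N+\kappa_0*a,\qquad N=\tilde R+(\kappa_0-1)*(1/\rho-g').
\end{equation}
We have $|\kappa_0(s)-1|\le Cs^\theta$ and $\int_0^t|g'|\le\sqrt t$. With Lemma \ref{lem:R} this gives $\tilde\E\sup_{s\le t}|N(s)|\le Ct^{1/2+\theta}$. Set $\beta=(1+\theta)/2$. Summing over dyadic intervals, we see that the event
\[
G=\{\rho(s)>0\text{ and }|N(s)|\le Ms^\beta\text{ for all }s\le T\}
\]
satisfies $\tilde\PP(G^c)\le C_0/M$, with $C_0$ independent of $\eps$, $g$ and $a$.

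Next,
\[
\int_0^Tg'\,\dd\rho=\sum_jb_j\zeta_j,\qquad\zeta_j=r_j^{-1/2}\big(2\rho(3r_j/2)-\rho(r_j)-\rho(2r_j)\big).
\]
Since $\rho$ has the law of the modulus of a Brownian motion in $\R^3$, we have $\tilde\E\zeta_j^2\le9$ and
\[
\lim_{\eps\downarrow0}\tilde\E\zeta_j=c_1:=\sqrt{8/\pi}\,\big(\sqrt6-1-\sqrt2\big)>0 .
\]
Fix $M$ such that $C_0/M\le1/2$ and $3\sqrt{C_0/M}\le c_1/4$. By the Cauchy--Schwarz inequality, for small $\eps$ we have $\tilde\E[\zeta_j\mid G]\ge c_1/2$ for each of the finitely many $j$ involved.

Now choose $a=a[h+Ms^\beta]$ as in Lemma \ref{lem:lift}. This does not depend on $\eps$ or $g$. By \eqref{eq:bessel}, $\eps+g-h+Z\ge\rho>0$ on $G$. Jensen's inequality yields
\[
\cP(\eps+g-h)\ge\eps\,\tilde\PP(G)\exp\tilde\E\Big[\sum_jb_j\zeta_j-\int_0^Ta\,\dd\rho-\tfrac12\|\varphi\|_{L^2}^2-\log\rho(T)\ \Big|\ G\Big].
\]
Here $\tilde\PP(G)\ge1/2$, $\|\varphi\|_{L^2}\le1+\|a\|_{L^2}$, and $\tilde\E[\log\rho(T)\mid G]\le2\tilde\E\rho(T)\le C$. Finally, as $\beta>1/2$,
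\[
\tilde\E\Big|\int_0^Ta\,\dd\rho\Big|\le\|a\|_{L^2}+\int_0^Ts^{-1/2}a(s)\,\dd s<\infty .\qedhere
\]
\end{proof}

The case $g=0$ gives a Hopf lemma, so the linear decay in \eqref{eq:decay} is exact.

\begin{corollary}
Under the assumptions of Theorem \ref{th:C1}, $\dD P_t1(x)$ is a strictly positive multiple of $\bar y$ for all $x\in\partial H_+$ and $t\in(0,T]$.
\end{corollary}

\begin{proof}
Take $h=\varpi_x+\varpi_\nu$. Concavity and Lemma \ref{lem:dini} give $h'(s)\le Cs^{-1/2}$, so $\int (h')^2\le C\int s^{-1/2}h'<\infty$. Moreover $P_t1(x+\eps\nu)\ge\cP(\eps-h)$ for $\eps\le1$. Apply Proposition \ref{prop:lower}.
\end{proof}

We come to the central result of the paper.

\begin{theorem}\label{th:iff}
Assume Hypotheses \ref{hyp:1} and \ref{hyp:2}, and suppose that $\de^{tA}$ is analytic. The following are equivalent.
\begin{enumerate}[(i)]
\item $\bar y\in D((\omega-A^*)^{1/2})$.
\item $P_t(\dB_b(H_+))\subset\dC_0^1(\overline{H_+})$ for all $t\in(0,T]$.
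\item For some $t\in(0,T]$ and some ball $U$ centred on $\partial H_+$, the function $P_t1$ is Lipschitz on $U\cap H_+$.
\end{enumerate}
If they fail, then for all $x$ in a dense $G_\delta$ subset of $\partial H_+$,
\begin{equation}\label{eq:blowup}
\limsup_{\eps\downarrow0}\ \eps^{-1}P_t1(x+\eps\nu)=\infty\qquad\text{for every }t\in(0,T].
\end{equation}
\end{theorem}

\begin{proof}
Theorem \ref{th:C1} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Under (iii), the Lipschitz extension of $P_t1$ vanishes on $U\cap\partial H_+$, by Lemma \ref{lem:data}(i) and density. This excludes \eqref{eq:blowup} on $U\cap\partial H_+$. It therefore suffices to prove the last assertion when (i) fails.

We have $P_t1\ge P_T1$, and $P_T1$ is lower semicontinuous by Fatou's lemma. Hence the sets
\[
V_n=\{x\in\partial H_+:\ P_T1(x+\eps\nu)>n\eps\text{ for some }\eps\in(0,1/n)\}
\]
are open in $\partial H_+$. By Baire's theorem we need only show that they are dense. By Lemma \ref{lem:data}(ii), this reduces to the following claim.

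\smallskip
\noindent\emph{Claim. For each $K>0$, the ratio $\eps^{-1}\cP(\eps+m_z-Ks)$ is unbounded as $(z,\eps)\to(0,0+)$.}
\smallskip

\emph{Case 1: \eqref{eq:holder} holds for some $\theta\in(0,1/2]$.} For $v\in H$ let $I(v)=\int|\xi|^{1/2}\mu_v(\dd\xi)$. Put $J_n=n^2(n+\Lambda)^{-2}$, which is a contraction, and $\Psi_n=\Lambda^{1/4}J_n$. Recall that
\[
\Lambda^{1/4}w=\frac1{4\Gamma(3/4)}\int_0^\infty s^{-5/4}\big(w-S(s)w\big)\dd s,\qquad w\in D(\Lambda),
\]
and likewise for $\Lambda^*$. Apply this with $w=J_nv$, truncate the integral near $0$, and move $J_n$ outside. Since $\int_0^\infty s^{-5/4}|1-\de^{\pm is\xi}|\,\dd s=C|\xi|^{1/4}$, the dilation gives
\begin{equation}\label{eq:kato}
|\Psi_nv|+|\Psi_n^*v|\le C\,I(v)^{1/2}.
\end{equation}
(This is a form of Kato's comparison between $\Lambda^{1/4}$ and its adjoint \cite{Kato}.) Letting $n\to\infty$, we also get $|(\Lambda^*)^{1/4}v|\le CI(v)^{1/2}$ for $v\in D(\Lambda^*)$.

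Let $v_n=\Psi_n^*\bar y\in D(\Lambda^*)$ and $I_n=I(v_n)$. For $v=v_n$ the quantity \eqref{eq:positive} is $O(\min(s,1))$. Integrating it against $s^{-3/2}\dd s$ shows that $I_n<\infty$. On the other hand,
\[
CI_n^{1/2}\ge|(\Lambda^*)^{1/4}v_n|=|(\Lambda^*)^{1/2}J_n^*\bar y|\longrightarrow\infty .
\]
Indeed, $J_n^*\bar y\to\bar y$ and the graph of $(\Lambda^*)^{1/2}$ is weakly closed, so a bounded subsequence would imply (i).

Choose a subsequence along which $\sum I_n^{-1/4}$ is as small as we wish. Summing along it, define
\[
z=-\sum_nI_n^{-3/4}\Psi_nv_n,\qquad\lambda=\sum_nI_n^{-3/4}\mu_{v_n}.
\]
By \eqref{eq:kato}, $|z|\le C\sum I_n^{-1/4}$. By Lemma \ref{lem:data}(iii), $\lambda(\R)=-\ell(z)$ is finite and
\[
m_z(s)=\int(1-\cos s\xi)\,\lambda(\dd\xi),\qquad\int|\xi|^{1/2}\lambda(\dd\xi)=\sum_nI_n^{1/4}=\infty .
\]
The numbers $\lambda_j=r_j^{-1/2}\lambda(\{1\le r_j|\xi|<2\})$, $j\ge1$, are therefore finite and have infinite sum. Since $1-\cos\ge1/4$ on $[1,4]$, we have $m_z\ge\lambda_j\sqrt{r_j}/4$ on $[r_j,2r_j]$.

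Put $d_j=\min(\lambda_j/2,1)$ and $\Sigma_n=\sum_{j\le n}d_j$, so that $\Sigma_n\to\infty$. When $\Sigma_n\ge1$, the coefficients $b_j=d_j\Sigma_n^{-1/2}$, $j\le n$, satisfy $\sum b_j^2\le1$ and $\sum b_j=\Sigma_n^{1/2}$. The corresponding function $g$ lies below $m_z$. Proposition \ref{prop:lower} with $h(s)=Ks$, followed by $n\to\infty$, gives
\[
\lim_{\eps\downarrow0}\ \eps^{-1}\cP(\eps+m_z-Ks)=\infty .
\]

\emph{Case 2: \eqref{eq:holder} fails for every $\theta\in(0,1/2]$.} Here a crude lower bound and a single scale suffice. Analyticity gives $|\kappa(u+r)-\kappa(u)|\le C\min(1,r/u)$, and hence $\E|Z(t)-Z(s)|^2\le C|t-s|$. As $Z$ is Gaussian, Kolmogorov's criterion shows that $Z^\star(t)=\sup_{s\le t}|Z(s)|$ satisfies $\E Z^\star(t)^2\le Ct$.

We first prove that, for some $N\ge1$ and all small $\eps$,
\begin{equation}\label{eq:crude}
\cP(\eps-Ks)\ge\eps^N .
\end{equation}
Choose $M$ with $\PP(Z^\star(t)\le M\sqrt t)\ge1/2$ for all $t\le T$. Let $G_n$ be the set of continuous paths $w$ with $\sup_{[0,r_j]}|w|\le M\sqrt{r_j}$ for $0\le j\le n$. Such paths satisfy $|w(s)|<2M\sqrt{s+r_n}$ on $[0,T]$. The Gaussian correlation inequality \cite{Roy,LM} states that closed symmetric convex sets are nonnegatively correlated under a centred Gaussian measure. It gives $\PP(Z\in G_n)\ge2^{-n-1}$.

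Let $h(s)=2M(\sqrt{s+r_n}-\sqrt{r_n})+Ks$ and $a=a[h]$. Then $\|a\|_{L^2}^2\le C(n+1)$. By Lemma \ref{lem:lift}, the Cameron--Martin formula and the symmetry of $G_n$,
\[
\cP(2M\sqrt{r_n}-Ks)\ge\PP(Z-\kappa_0*a\in G_n)\ge\de^{-\|a\|_{L^2}^2/2}\,\PP(Z\in G_n)\ge\de^{-C(n+1)} .
\]
This implies \eqref{eq:crude}.

Take $\theta=1/(32N)$. There are arbitrarily small $r$ for which $v=\bar y-S(r)^*\bar y$ satisfies $|v|\ge r^\theta$. Apply Lemma \ref{lem:data}(iii) with $\Psi=I-S(r)$. Then $m_z\ge0$, and $|z|\le2|v|\to0$ as $r\to0$. Analyticity gives $|S(s)^*v|\le Cr/s$, so for small $r$
\[
m_z(s)\ge|v|\,(|v|-C\sqrt r)\ge r^{2\theta}/2,\qquad s\in[\sqrt r,T].
\]
Let $\eps=r^{1/8}$. By \eqref{eq:crude} and Chebyshev's inequality,
\begin{align*}
\cP(\eps+m_z-Ks)&\ge\cP(r^{2\theta}/2-Ks)-\PP\big(Z^\star(\sqrt r)\ge\eps-K\sqrt r\big)\\
&\ge2^{-N}r^{1/16}-Cr^{1/4}.
\end{align*}
After division by $\eps$, the right side tends to infinity. The claim is proved.
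\end{proof}

\begin{remark}
The proof of \eqref{eq:blowup} does not use Hypothesis \ref{hyp:2}, and analyticity enters only in Case 2. So Theorem \ref{th:iff} remains true without analyticity if \eqref{eq:holder} holds for some $\theta>0$. We do not know whether both assumptions can be dropped.
\end{remark}

We now determine when the weight $\de^{\eta|x|}$ can be removed from \eqref{eq:grad}.

\begin{theorem}\label{th:eigen}
Under Hypotheses \ref{hyp:1} and \ref{hyp:2}, the following are equivalent.
\begin{enumerate}[(i)]
\item $\bar y\in D(A^*)$ and $A^*\bar y=\alpha\bar y$ for some $\alpha\in\R$.
\item For all $f\in\dB_b(H_+)$ and $t\in(0,T]$, $P_tf$ belongs to $\dC_0^1(\overline{H_+})$ and \eqref{eq:global} holds.
\item $P_t1$ is uniformly continuous on $H_+$ for all $t\in(0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i) we have $\de^{-\alpha t}\ell(X(t;x))=\ell(x)+\int_0^t\de^{-\alpha s}\dd B(s)$, a Brownian motion with a deterministic time change. So \eqref{eq:decay} holds with $k=\eta=0$, and (ii) follows from Proposition \ref{prop:lip} and Theorem \ref{th:C1}. Clearly (ii) implies (iii).

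Suppose that (i) fails. Then the linear functional $\ell\circ A$ on $D(A)$ is not a multiple of $\ell$. So there is $z\in D(A)\cap\partial H_+$ with $\ell(Az)=1$. Choose $t>0$ such that $\ell(\de^{sA}z)\ge s/2$ on $[0,t]$. On this interval
\[
\ell\big(\de^{sA}(nz+\eps\nu)\big)\ge\eps+(n/2-C)s,\qquad\eps\in(0,1].
\]
As $Z$ is continuous and $Z(0)=0$, it follows that $P_t1(nz+\eps\nu)\to1$ as $n\to\infty$, for each fixed $\eps$. For each fixed $n$, however, $P_t1(nz+\eps'\nu)\to0$ as $\eps'\downarrow0$, by Lemma \ref{lem:data}(i). Thus (iii) fails.
\end{proof}

\section{Mild solutions of HJB equations}\label{sec:HJB}

In this section we carry the boundary regularity over to the problem
\begin{equation}\label{eq:HJB}
\left\{
\begin{aligned}
&v_t=\tfrac12\Tr[Q\dD^2v]+\langle x,A^*\dD v\rangle+F(t,x,v,\dD v),&&x\in H_+,\ t\in(0,T],\\
&v(0,x)=\phi(x),&&x\in H_+,\\
&v(t,x)=0,&&x\in\partial H_+,\ t\in(0,T].
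\end{aligned}\right.
\end{equation}
Throughout the section we assume \eqref{eq:root}, Hypothesis \ref{hyp:2} with $\delta<1$, and the following conditions on the data, which are those of \cite{CCGP}.

\begin{hypothesis}\label{hyp:F}
We have $\phi\in\dB_b(H_+)$. The function $F\colon[0,T]\times H_+\times\R\times H\to\R$ is measurable and, for some $L>0$,
\[
|F(t,x,0,0)|\le L,\qquad|F(t,x,a,p)-F(t,x,a',p')|\le L(|a-a'|+|p-p'|).
\]
\end{hypothesis}

Let $\cG$ be the set of measurable functions $g$ on $(0,T]\times H_+$ such that $\sup_tt^\delta\|g(t)\|_k<\infty$ for some $k$. For $g\in\cG$ put
\[
\cU[\phi,g](t)=P_t\phi+\int_0^tP_{t-s}g(s)\,\dd s .
\]

\begin{definition}
A bounded measurable function $u$ on $[0,T]\times H_+$ is a \emph{mild solution} of \eqref{eq:HJB} if $u(t,\cdot)$ is Fr\'echet differentiable in $H_+$ for $t>0$, $|\dD u|\in\cG$, and $u=\cU[\phi,F(\cdot,\cdot,u,\dD u)]$.
\end{definition}

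Let $u=\cU[\phi,g]$ with $g\in\cG$. By Theorem \ref{th:C1} and dominated convergence, $u(t)\in\dC_0^1(\overline{H_+})$ for $t>0$. Moreover, for $K$ large enough,
\begin{equation}\label{eq:U}
|u(t,x)|\le\|\phi\|_0+Ct^{1-\delta}\de^{(K-1)|x|},\qquad|\dD u(t,x)|\le Ct^{-\delta}\de^{(K-1)|x|}.
\end{equation}
We also have the following property.
\begin{itemize}
\item[(E)] For $t_0>0$, the gradients $\dD u(t)$, $t\in[t_0,T]$, have a common modulus of continuity on each $O_n$. It depends on $\phi$ and $g$ only through $k$ and bounds for $\|\phi\|_0$ and $\sup_tt^\delta\|g(t)\|_k$.
\end{itemize}
Indeed, the times $s\in[t-r,t]$ contribute $O(r^{1-\delta})$ to the gradient on $O_n$, and Lemma \ref{lem:interior} applies to the rest.

The contraction argument of \cite{CCGP} does not apply directly, since each use of \eqref{eq:grad} increases the weight. We compensate for this with a maximum principle.

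\begin{lemma}\label{lem:max}
Let $u=\cU[\phi,g]$ with $\phi\in\dB_b(H_+)$ and $g\in\cG$. Suppose that, for some $b,k\ge0$,
\[
|g(t,x)|\le L\big(|u(t,x)|+|\dD u(t,x)|\big)+b\,t^{-\delta}\de^{k|x|}.
\]
Then $|u(t,x)|\le C(\|\phi\|_0+b)\,\de^{k\de^{\omega T}|x|}$, with $C$ independent of $\phi$, $g$ and $b$.
\end{lemma}

\begin{proof}
Set $\Theta_k(t,x)=\E\exp(k\sup_{s\le t}|X(s;x)|)$. Then
\begin{gather*}
\de^{k|x|}\le\Theta_k(t,x)\le C\de^{k\de^{\omega T}|x|},\qquad P_s\Theta_k(t)\le\Theta_k(t+s),\\
\Theta_k(t,x+z)\le\de^{k\de^{\omega T}|z|}\,\Theta_k(t,x).
\end{gather*}
Fix a large $K$ as in \eqref{eq:U}, and fix $\eps>0$. For every sufficiently small $t_0>0$, the inequality
\begin{equation}\label{eq:induct}
|u(t)|\le\alpha\,\Theta_k(t)+\beta\,\Theta_K(t)
\end{equation}
holds at $t=t_0$ with $\alpha=\|\phi\|_0$ and $\beta=\eps$.

Suppose that \eqref{eq:induct} holds at some $t\ge t_0$ with $\beta\ge\eps$. We propagate it to time $t+h\le T$. Below, the constants and the terms $o(h)$ may depend on $\phi,g,\eps,t_0$, but not on $t,s,x,\alpha,\beta$.

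For $s\le h$ let $w_s=P_su(t)=\cU[\phi,g\ind_{(0,t]}](t+s)$. Then $|w_s|\le\alpha\Theta_k(t+s)+\beta\Theta_K(t+s)$, and both \eqref{eq:U} and (E) apply to $w_s$. Since $w_s$ vanishes on the boundary,
\[
|w_s(x)|+hL|\dD w_s(x)|\le C\big(\min(1,\ell(x))+h\big)\de^{(K-1)|x|}.
\]
So there is $n$ such that, for small $h$, the left side is at most $\eps\de^{K|x|}$ outside $O_n$. For $x\in O_n$, property (E) shows that it is at most $\sup_{|z|\le hL}|w_s(x+z)|+o(h)$. With $c_k=Lk\de^{\omega T}$, we get in both cases
\[
|w_s|+hL|\dD w_s|\le\de^{c_kh}\alpha\,\Theta_k(t+s)+\big(\de^{c_Kh}\beta+o(h)\big)\Theta_K(t+s).
\]

The difference $u(t+s)-w_s=\int_0^sP_{s-r}g(t+r)\,\dd r$ and its gradient are bounded by $Ch^{1-\delta}\de^{K|x|}$. Therefore
\[
|w_s+hg(t+s)|\le(1+hL)\big(|w_s|+hL|\dD w_s|\big)+hb(t+s)^{-\delta}\de^{k|x|}+o(h)\de^{K|x|}.
\]
Insert the last two bounds into the identity
\[
u(t+h)=\frac1h\int_0^hP_{h-s}\big[w_s+hg(t+s)\big]\dd s .
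\]
We find that \eqref{eq:induct} holds at time $t+h$ with the coefficients
\[
\alpha'=\de^{(c_k+L)h}\alpha+b\int_t^{t+h}s^{-\delta}\dd s,\qquad\beta'=\de^{(c_K+L)h}\beta+o(h),
\]
where we may take the error term nonnegative. Iterating from $t_0$ and letting $h\to0$ gives, for $t\ge t_0$,
\[
|u(t)|\le\de^{(c_k+L)T}\Big(\|\phi\|_0+\frac{bT^{1-\delta}}{1-\delta}\Big)\Theta_k(t)+\eps\,\de^{(c_K+L)T}\Theta_K(t).
\]
Now let $t_0\to0$ and then $\eps\to0$.
\end{proof}

\begin{theorem}\label{th:HJB}
Assume Hypotheses \ref{hyp:1}, \ref{hyp:2} with $\delta<1$, and \ref{hyp:F}, together with condition \eqref{eq:root}. Then \eqref{eq:HJB} has a unique mild solution $u$. For every $t\in(0,T]$ we have $u(t,\cdot)\in\dC_0^1(\overline{H_+})$, and for every $k>0$
\begin{equation}\label{eq:HJBgrad}
|\dD u(t,x)|\le C_k\,t^{-\delta}\de^{k|x|},\qquad(t,x)\in(0,T]\times\overline{H_+}.
\end{equation}
\end{theorem}

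\begin{proof}
Uniqueness follows from Lemma \ref{lem:max}, applied with $b=0$ to the difference of two solutions.

\emph{Step 1: truncation.} Consider the map
\[
g\longmapsto F\big(t,x,u,\ind_{\{|x|\le n\}}\dD u\big),\qquad u=\cU[\phi,g],
\]
on the Banach space with norm $\sup_t\de^{-\lambda t}t^\delta\|g(t)\|_0$. By \eqref{eq:grad} it is well defined, and its Lipschitz constant is at most
\[
C_n\sup_{t\le T}\ t^\delta\int_0^t\de^{-\lambda(t-s)}(t-s)^{-\delta}s^{-\delta}\,\dd s .
\]
As in \cite{CCGP}, this tends to zero when $\lambda\to\infty$. Let $g_n$ be the fixed point and $u_n=\cU[\phi,g_n]$. By Lemma \ref{lem:max} with $k=0$, the functions $u_n$ are uniformly bounded.

\emph{Step 2: a uniform gradient bound.} Fix $k>0$ and put $\eta=k(1-\delta)/(1+\delta)$. By \eqref{eq:grad}, $N_n=\sup_tt^\delta\|\dD u_n(t)\|_k$ is finite. Let $c\in(0,1/2]$ be so small that $k\de^{\omega cT}\le k+\eta$. For $0<r\le ct$ we have
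\[
u_n(t)=P_ru_n(t-r)+\int_0^rP_sg_n(t-s)\,\dd s,\qquad\|g_n(t-s)\|_k\le C(1+N_n)t^{-\delta}.
\]
Hence, with $C$ independent of $n$ and $c$,
\[
|\dD u_n(t,x)|\le Cr^{-\delta}\de^{\eta|x|}+C(1+N_n)\,t^{-\delta}r^{1-\delta}\de^{(k+2\eta)|x|}.
\]
At the point $x$ choose $r=ct\exp(-2\eta|x|/(1-\delta))$. This gives
\[
N_n\le Cc^{-\delta}+C(cT)^{1-\delta}(1+N_n).
\]
Taking $c$ small, we obtain \eqref{eq:HJBgrad} for $u_n$, uniformly in $n$.

\emph{Step 3: passage to the limit.} For $m>n$ let $w=u_n-u_m=\cU[0,g_n-g_m]$. By Step 2 with $k=1$,
\[
|g_n-g_m|\le L(|w|+|\dD w|)+L\ind_{\{|x|>n\}}|\dD u_m|\le L(|w|+|\dD w|)+C\de^{-n}t^{-\delta}\de^{2|x|}.
\]
By Lemma \ref{lem:max}, $u_n$ converges uniformly on bounded sets to a bounded function $u$. Step 2 also bounds $\sup_tt^\delta\|g_n(t)\|_1$ uniformly in $n$, so (E) holds uniformly in $n$. It follows that $u(t,\cdot)$ is differentiable and that $\dD u_n(t,x)\to\dD u(t,x)$ in norm, for $t>0$ and $x\in H_+$.

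Thus $u$ satisfies \eqref{eq:HJBgrad} in $H_+$. By dominated convergence, $u=\cU[\phi,g]$ with $g=F(\cdot,\cdot,u,\dD u)\in\cG$. In particular $u(t,\cdot)\in\dC_0^1(\overline{H_+})$.
\end{proof}

\begin{remark}
If $\de^{tA}$ is analytic, condition \eqref{eq:root} cannot be weakened in Theorem \ref{th:HJB}. Without it, Theorem \ref{th:iff} shows that the conclusion fails already for $F=0$ and $\phi=1$. Strong solutions and verification theorems, which \cite{CCGP} treats in the eigenvector case, are not considered here.
\end{remark}

\begin{example}
We return to the spatial growth model of \cite[Section 5]{CCGP}. The state is the distribution of capital on the unit circle, so $H=L^2(\mathbf S^1)$. The drift is $Ax=x''+ax$, with a bounded measurable productivity $a$. This operator is self-adjoint and bounded above, so it generates an analytic semigroup satisfying Hypothesis \ref{hyp:1}(i). Moreover $D((\omega-A)^{1/2})=H^1(\mathbf S^1)$.

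Let $Q=(I-\partial_\xi^2)^{-\beta}$ with $\beta\in[0,1)$. The noise is white for $\beta=0$ and of trace class for $\beta>1/2$. In general $Q$ does not commute with $A$. Since $Q$ is injective and $\Tr[\de^{sA}Q\de^{sA}]\le Cs^{-1/2}$, Hypothesis \ref{hyp:1} holds for every $\bar y\ne0$. The control $u(s)=-t^{-1}Q^{-1/2}\de^{sA}h$ steers $h$ to zero in time $t$, and $\|Q^{-1/2}\de^{sA}\|\le Cs^{-\beta/2}$. So Hypothesis \ref{hyp:2} holds with $\delta=(1+\beta)/2<1$.

Consider the problem stopped when the weighted capital $\int_{\mathbf S^1}x(\xi)\bar y(\xi)\,\dd\xi$ reaches zero. The conclusion of Theorem \ref{th:HJB} holds for all data as in Hypothesis \ref{hyp:F} if and only if
\[
\bar y\in H^1(\mathbf S^1).
\]
Three natural weights exhibit the three possible behaviours.
\begin{itemize}
\item For the principal eigenfunction, which is the choice of \cite{CCGP}, the uniform estimate \eqref{eq:global} holds.
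\item For total capital, $\bar y$ is constant. Solutions are $\dC^1$ up to the boundary, but \eqref{eq:global} fails unless $a$ is constant.
\item For the capital of a region, $\bar y$ is a multiple of the indicator of a proper arc. The survival probability is then not Lipschitz near any point of the boundary.
\end{itemize}
\end{example}

\end{document}
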